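\documentclass[smallcondensed]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rge}{\operatorname{rge}}
\newcommand{\rint}{\operatorname{rint}}
\newcommand{\proj}{\operatorname{proj}}

\begin{document}

\title{A short existence proof for a class of Lur'e systems with state-dependent normal cone feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short existence proof for state-dependent Lur'e systems}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of B.~K.~Le's theorem on the existence of Lipschitz solutions for finite-dimensional Lur'e systems whose feedback is the normal cone to a convex set moving Lipschitz continuously with the time and the state. Le's passivity, range and relative interior assumptions force the relevant part of this set to be a Cartesian product. One factor contributes a continuous term to the dynamics, and the other is handled by an exact penalty. We require the Lipschitz constant in the state to be smaller than an explicit number $L^*$ determined by the matrices of the system. This is weaker than the condition used in the original proof, and it is sharp for every admissible choice of the matrices. The bound printed in the arXiv statement of the theorem is not sufficient in general.
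\keywords{Lur'e systems \and state-dependent sweeping process \and normal cone \and exact penalty}
\end{abstract}

\section{Introduction}

A Lur'e system couples a differential equation with a feedback law acting on its output. Set-valued laws allow one to model ideal diodes, relays and unilateral constraints, and the well-posedness of the resulting systems has received much attention (see, e.g., \cite{ahl,bg,cs,tbp}).

We consider a function $f:[0,+\infty)\times\R^n\to\R^n$, matrices $B\in\R^{n\times m}$, $C\in\R^{m\times n}$, $D\in\R^{m\times m}$, a moving closed convex set $K(t,x)\subset\R^m$ and a time $T>0$. A \emph{solution} is an absolutely continuous function $x:[0,T]\to\R^n$ such that, for some $\lambda,y:[0,T]\to\R^m$,
\[
(\mathcal S)\qquad
\left\{
\begin{aligned}
&\dot x(t)=f(t,x(t))+B\lambda(t) &&\text{for a.e. } t\in[0,T],\\
&y(t)=Cx(t)+D\lambda(t) &&\text{for all } t\in[0,T],\\
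&\lambda(t)\in-N_{K(t,x(t))}(y(t)) &&\text{for all } t\in[0,T],\\
&x(0)=x_0.
\end{aligned}
\right.
\]

Tanwani, Brogliato and Prieur \cite{tbp} treated sets depending only on the time. The existence of Lipschitz solutions in the state-dependent case is the main result of Le \cite[Theorem~1]{le}. Its proof uses an implicit discretization, which is well defined by a maximal monotonicity theorem for passive systems \cite{ahl,cs}. The discrete velocities are estimated with Vladimirov's pseudo-distance and a resolvent inequality from \cite{km}, and the limit is identified by means of maximal monotone operators on $L^2$. The same method is applied to general state-dependent maximal monotone operators in \cite{le2}. Another approach to such operators, based on comparison theorems and a set-valued fixed point theorem, is given in \cite{tol}.

Our proof uses none of these tools. It consists of two steps.
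\begin{enumerate}
\item The assumptions of \cite{le} force $K\cap\rge(C)$ to be the product of a subset of $\rge(D+D^T)$ and a subset of $\ker(D+D^T)$, and the feedback decouples accordingly. The multiplier on the first factor is a continuous function of $(t,x)$.
\item On the second factor we replace the normal cone by a large multiple of the subdifferential of the distance function. The new inclusion is locally bounded, so it has a solution by the set-valued form of Peano's theorem. One differential inequality shows that this solution already solves $(\mathcal S)$.
\end{enumerate}
The second step adapts the reduction of sweeping processes to unconstrained inclusions, due to Thibault \cite{th} and Haddad, Jourani and Thibault \cite{hjt}, and extended to state-dependent sets by Haddad, Kecis and Thibault \cite{hkt}. Similar estimates for the distance function are used in \cite{nv}. Separating the regular and singular parts of the feedback is also a known device when a block structure is assumed (see, e.g., \cite{bg}). The point that appears to be new is that the hypotheses of \cite{le} imply such a structure.

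The statement of the theorem needs a correction. Let $L_{K2}$ be the Lipschitz constant of $K\cap\rge(C)$ in the state, and let $c_2$ be the least positive eigenvalue of $CC^T$. The hypothesis printed in \cite{le} is $L_{K2}\le c_2/\|C\|$ (we always refer to the arXiv version). The proof there uses the \emph{strict} inequality, and uses it \emph{after} a change of variables that turns the passivity matrix $P$ into the identity. Neither qualification can be dropped (Examples~\ref{ex1} and~\ref{ex2}). Under the remaining assumptions of \cite{le}, we prove existence whenever $L_{K2}<L^*$, with $L^*$ defined in \eqref{Lstar}. This contains the theorem in the form established in \cite{le} (Corollary~\ref{cor}). Since existence can fail whenever $L_{K2}\ge L^*$, it also gives the printed statement for every choice of $B,C,D,L_{K2}$ for which that statement is true.

Section~\ref{s2} lists the textbook facts that we use. The existence theorem is proved in Section~\ref{s3} and its sharpness in Section~\ref{s4}. Section~\ref{s5} concludes.

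\section{Notation and Mathematical Backgrounds}\label{s2}

We write $\rge$, $\ker$ and $\rint$ for the range, the kernel and the interior relative to the affine hull. Let $S$ be a non-empty closed convex subset of a Euclidean space $E$. The distance to $S$, the projection onto $S$ and the Hausdorff distance are denoted by $d(\cdot,S)$, $\proj(\cdot\,;S)$ and $d_H$. The normal cone in $E$ is
\[
N_S(p):=\{\mu\in E:\langle\mu,q-p\rangle\le0\ \text{ for all } q\in S\}\quad\text{if } p\in S,
\]
and $N_S(p):=\emptyset$ if $p\notin S$. It is monotone, and $q-p\in N_S(p)$ exactly when $p=\proj(q;S)$. For $e\in E$ we have
\begin{equation}\label{line}
e\perp\rge(N_S)\quad\Longrightarrow\quad S+e=S\ \text{ and }\ N_S(\cdot+e)=N_S(\cdot).
\end{equation}
Indeed, if $q\in S$ and $p=\proj(q\pm e;S)$, then the normal vector $\mu=q\pm e-p$ satisfies $\|\mu\|^2=\langle\mu,q-p\rangle\le0$, so $q\pm e\in S$.

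The function $d(\cdot,S)$ is convex and $1$-Lipschitz. Its subdifferential at $z$ is a non-empty convex subset of the unit ball. This set lies in $N_S(z)$ if $z\in S$, and consists of a unit vector if $z\notin S$.

Positive (semi)definite matrices are not assumed to be symmetric. If $D$ is positive semidefinite, diagonalizing $D+D^T$ shows that $\langle D\mu,\mu\rangle=0$ if and only if $\mu\in\ker(D+D^T)$, and that there is $c_1>0$ with $\langle D\nu,\nu\rangle\ge c_1\|\nu\|^2$ for all $\nu\in\rge(D+D^T)$.

\begin{proposition}\label{conv}
{\rm(\cite[Theorem~11.2, Corollary~23.8.1]{rock})} Let $K\subset\R^m$ be non-empty, closed and convex, and let $R\subset\R^m$ be a subspace.

{\rm a)} If $R\cap\rint K=\emptyset$, there is $\xi\in R^\perp$ such that $\langle\xi,\cdot\rangle<0$ on $\rint K$.

{\rm b)} If $R\cap\rint K\ne\emptyset$ and $p\in K\cap R$, the normal cone to $K\cap R$ at $p$, taken in $R$, is the orthogonal projection of $N_K(p)$ onto $R$.
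\end{proposition}

\begin{proposition}\label{stamp}
{\rm(Stampacchia)} Let $S\subset E$ be non-empty, closed and convex, let $A:E\to E$ be linear and positive definite, and let $u\in E$. Then $A(u-p)\in N_S(p)$ for some $p\in S$.
\end{proposition}
The point $p$ is the fixed point of $p\mapsto\proj(p+sA(u-p);S)$, which is a contraction for small $s>0$. The last fact is the set-valued form of Peano's theorem.

\begin{proposition}\label{peano}
{\rm(\cite[Section~2.1]{ac}, \cite[\S5]{dei})} Let $F:[0,T]\times\R^n\rightrightarrows\R^n$ have a closed graph and non-empty convex values. Suppose that there is $c>0$ such that $\|v\|\le c(1+\|x\|)$ whenever $v\in F(t,x)$. Then, for each $x_0$, there is a Lipschitz function $x:[0,T]\to\R^n$ with $x(0)=x_0$ and $\dot x(t)\in F(t,x(t))$ a.e.
\end{proposition}

\section{Main results}\label{s3}

The following assumptions are those of \cite{le}, with two changes. The bound on $L_{K2}$ is moved from Assumption~1 to the theorem. Assumption~5 is weaker than in \cite{le}, where $f$ is continuous and uniformly Lipschitz in $x$.

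\medskip\noindent\textbf{Assumption 1:} Each set $K(t,x)$ is closed, convex and meets $\rge(C)$. There are $L_{K1},L_{K2}\ge0$ such that $S(t,x):=K(t,x)\cap\rge(C)$ satisfies
\[
d_H(S(t,x),S(t',x'))\le L_{K1}|t-t'|+L_{K2}\|x-x'\|\qquad(t,t'\ge0,\ x,x'\in\R^n).
\]

\noindent\textbf{Assumption 2:} $D$ is positive semidefinite, $\rge(D)\subset\rge(C)$, and there is a symmetric positive definite $P$ such that $PB=C^T$ on $\ker(D+D^T)$.

\medskip\noindent\textbf{Assumption 3:} For $t\ge0$, $x\in\R^n$ and $u\in\rge(C)$, the set $(N_{K(t,x)}^{-1}+D)^{-1}u$ is either empty or meets $\rge(D+D^T)$.

\medskip\noindent\textbf{Assumption 4:} For $t\in[0,T]$ and $x\in\R^n$, the set $\rint\rge(N_{K(t,x)}^{-1}+D)$ meets $\rge(C)$.

\medskip\noindent\textbf{Assumption 5:} $f$ is continuous, and $\|f(t,x)\|/(1+\|x\|)$ is bounded on $[0,T]\times\R^n$.

\medskip
Note that $\eta\in(N_K^{-1}+D)^{-1}u$ means $\eta\in N_K(u-D\eta)$. Put
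\[
R:=\rge(C),\qquad W:=\rge(D+D^T),\qquad Z:=R\cap\ker(D+D^T).
\]
Let Assumption~2 hold and let $\xi\in R^\perp=\ker(C^T)$. Then $D^T\xi=0$, so $\langle D\xi,\xi\rangle=0$ and $\xi\in\ker(D+D^T)$. Consequently
\begin{equation}\label{perp}
B\text{ and }D\text{ vanish on }R^\perp,\qquad R=W\oplus Z\quad\text{(an orthogonal sum)}.
\end{equation}
The subscripts $W$ and $Z$ denote the orthogonal projections of a vector or a set onto these subspaces. Normal cones to $S$, $S_W$ and $S_Z$ are taken in $R$, $W$ and $Z$, respectively. Projections are non-expansive, so $S_W(t,x)$ and $S_Z(t,x)$ also satisfy the estimate in Assumption~1.

In the first two lemmas, $(t,x)\in[0,T]\times\R^n$ is fixed and omitted from the notation.

\begin{lemma}\label{restrict}
Under Assumptions 1, 2 and 4, for each $u\in R$, the orthogonal projection of $(N_K^{-1}+D)^{-1}u$ onto $R$ equals $\{\mu\in R:\mu\in N_S(u-D\mu)\}$.
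\end{lemma}
\begin{proof}
Since $D$ takes its values in $R$ and vanishes on $R^\perp$, it suffices by Proposition~\ref{conv}\,b) to show that $R$ meets $\rint K$. Otherwise, take $\xi$ as in Proposition~\ref{conv}\,a). The set $Q:=\rge(N_K^{-1}+D)$ satisfies $K\subset Q\subset K+R$. Thus the linear form $\langle\xi,\cdot\rangle$ is non-positive on $Q$, and it vanishes at a point of $\rint Q$ by Assumption~4. It therefore vanishes on $Q\supset K$, a contradiction. \qed
\end{proof}

The next lemma is the main observation. It comes from applying Assumption~3 to all positive multiples of a normal vector.

\begin{lemma}\label{split}
Under Assumptions 1--4, the convex sets $S_W$ and $S_Z$ are closed, $S=S_W+S_Z$, and for all $u,\mu\in R$,
\begin{equation}\label{dec}
\mu\in N_S(u-D\mu)\iff
\mu_W\in N_{S_W}\big((u-D\mu_W)_W\big)\ \text{ and }\ \mu_Z\in N_{S_Z}(u_Z).
\end{equation}
\end{lemma}
\begin{proof}
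Let $\mu\in N_S(p)$. Assumption~3 and Lemma~\ref{restrict}, applied at $p+D\mu\in R$, give $\nu\in W$ with $\nu\in N_S(p+D(\mu-\nu))$. By monotonicity, $\langle D(\mu-\nu),\mu-\nu\rangle\le0$. Hence $\mu-\nu\in Z$, that is, $\nu=\mu_W$. Replacing $\mu$ by $s\mu$ with $s>0$, and then letting $s\downarrow0$, we obtain
\begin{equation}\label{ray}
\mu\in N_S(p)\quad\Longrightarrow\quad\mu_W\in N_S(p+sD\mu_Z)\ \text{ for all } s\ge0.
\end{equation}

Given $a,b\in S$, put $q:=a_W+b_Z$, $p:=\proj(q;S)$ and $\mu:=q-p\in N_S(p)$. By \eqref{ray} with $s=0$, we have $\|\mu_W\|^2=\langle\mu_W,a-p\rangle\le0$. So $\mu\in Z$, and then $\|\mu\|^2=\langle\mu,b-p\rangle\le0$. Thus $q\in S$. This proves that $S=S_W+S_Z$. Both factors are closed because $S$ is, and
\begin{equation}\label{prod}
N_S(p)=N_{S_W}(p_W)+N_{S_Z}(p_Z)\qquad(p\in R).
\end{equation}

We claim that
\begin{equation}\label{orth}
\langle\mu'_W,D\mu_Z\rangle=\langle\mu'_Z,D\mu_Z\rangle=0\qquad\text{for all }\mu,\mu'\in\rge(N_S).
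\end{equation}
By \eqref{prod}, both $\mu'_W+\mu_Z$ and $\mu'_Z$ belong to $\rge(N_S)$. Applying \eqref{ray} to $\mu'_W+\mu_Z$ with $s=0$ and $s=1$, we see that $\mu'_W$ is normal to $S$ at two points differing by $D\mu_Z$. So the first product is zero. Next, $\langle\mu'_Z,\cdot\rangle$ is bounded above on $S$, and $S$ contains a ray with direction $D\mu_Z$ by \eqref{ray}. So the second product is non-positive. As $D^T=-D$ on $Z$, it changes sign when $\mu$ and $\mu'$ are exchanged, and hence it is zero.

Each side of \eqref{dec} implies $\mu\in\rge(N_S)$. For such $\mu$, let $e:=D\mu-(D\mu_W)_W$. For all $\mu'\in\rge(N_S)$, \eqref{orth} gives
\[
\langle\mu',e\rangle=\langle\mu',D\mu_Z\rangle+\langle\mu'_Z,D\mu_W\rangle
=\langle\mu',D\mu_Z\rangle-\langle\mu_W,D\mu'_Z\rangle=0.
\]
Hence $N_S(u-D\mu)=N_S(u-(D\mu_W)_W)$ by \eqref{line}, and \eqref{dec} follows from \eqref{prod}. \qed
\end{proof}

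On $W$ the feedback is regular. The estimate below is the usual one for strongly monotone variational inequalities; a similar computation appears in \cite[Lemma~11]{le}.

\begin{lemma}\label{reg}
Under Assumptions 1--4, there is a continuous map $\nu:[0,T]\times\R^n\to W$ such that
\[
\nu(t,x)\in N_{S_W(t,x)}\big((Cx-D\nu(t,x))_W\big),\qquad c_1\|\nu(t,x)\|\le d(Cx,S(t,x)).
\]
\end{lemma}
\begin{proof}
The map $w\mapsto(Dw)_W$ is positive definite on $W$, and so is its inverse $A$. Proposition~\ref{stamp} gives $p$ with $\nu:=A((Cx)_W-p)\in N_{S_W(t,x)}(p)$, and then $p=(Cx-D\nu)_W$. For every $q\in S(t,x)$ we have $\langle\nu,q-Cx+D\nu\rangle\le0$, which gives the bound.

Let $\nu',p'$ correspond to $(t',x')$, and put $\delta:=d_H(S(t,x),S(t',x'))$. Adding the inequalities $\langle\nu,p'-p\rangle\le\delta\|\nu\|$ and $\langle\nu',p-p'\rangle\le\delta\|\nu'\|$, we get
\[
c_1\|\nu-\nu'\|^2\le(\|\nu\|+\|\nu'\|)\big(\delta+\|C(x-x')\|\big).
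\]
Since $\nu$ is locally bounded, it is continuous. \qed
\end{proof}

The admissible initial states form the set
\[
\mathcal A:=\{x_0\in\R^n:(N_{K(0,x_0)}^{-1}+D)^{-1}Cx_0\ne\emptyset\}.
\]
For $\zeta\in Z\setminus\{0\}$ we have $PB\zeta=C^T\zeta\ne0$, so $\langle CB\zeta,\zeta\rangle=\langle PB\zeta,B\zeta\rangle>0$. We may therefore define
\begin{equation}\label{Lstar}
L^*:=\min_{\zeta\in Z,\ \|\zeta\|=1}\frac{\langle CB\zeta,\zeta\rangle}{\|B\zeta\|}>0,
\qquad\text{with } L^*:=+\infty\ \text{ if } Z=\{0\}.
\end{equation}

\begin{theorem}[Existence]\label{main}
Suppose that Assumptions 1--5 are satisfied and that $L_{K2}<L^*$. Then $(\mathcal S)$ has a Lipschitz continuous solution on $[0,T]$ for every $x_0\in\mathcal A$.
\end{theorem}
\begin{proof}
By Lemma~\ref{reg} and Assumptions~1 and~5, the function $g:=f-B\nu$ is continuous, and $\|g(t,x)\|\le a(1+\|x\|)$ on $[0,T]\times\R^n$ for some $a>0$. Since $L_{K2}<L^*$, compactness gives $M>0$ such that, for all unit vectors $\zeta\in Z$,
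\begin{equation}\label{M}
M\big(\langle CB\zeta,\zeta\rangle-L_{K2}\|B\zeta\|\big)\ge L_{K1}+a(\|C\|+L_{K2}).
\end{equation}
Define $\varphi_{t,x}:Z\to\R$ by $\varphi_{t,x}(z):=d(z,S_Z(t,x))$. By Assumption~1,
\begin{equation}\label{lip}
|\varphi_{t,x}(z)-\varphi_{t',x'}(z')|\le L_{K1}|t-t'|+L_{K2}\|x-x'\|+\|z-z'\|.
\end{equation}
The subgradient inequality thus passes to the limit, so $(t,x,z)\mapsto\partial\varphi_{t,x}(z)$ has a closed graph. Its values are non-empty convex subsets of the unit ball of $Z$. By Proposition~\ref{peano}, there is a Lipschitz function $x$ with $x(0)=x_0$ such that, for a.e.\ $t$,
\begin{equation}\label{pen}
\dot x(t)=g(t,x(t))-M(1+\|x(t)\|)B\zeta(t)\quad\text{for some }\zeta(t)\in\partial\varphi_{t,x(t)}(z(t)),
\end{equation}
where $z(t):=(Cx(t))_Z$.

We show that the Lipschitz function $V(t):=\varphi_{t,x(t)}(z(t))$ vanishes. Since $x_0\in\mathcal A$, Lemmas~\ref{restrict} and~\ref{split} give $z(0)\in S_Z(0,x_0)$, that is, $V(0)=0$. Consider a time $t\in(0,T)$ at which $V(t)>0$, $\dot V(t)$ exists and \eqref{pen} holds. Then $\|\zeta(t)\|=1$. For $s<t$, the subgradient inequality and \eqref{lip} give
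\[
V(t)-V(s)\le\langle\zeta(t),z(t)-z(s)\rangle+L_{K1}(t-s)+L_{K2}\|x(t)-x(s)\|.
\]
Divide by $t-s$ and let $s\uparrow t$. By \eqref{pen} and \eqref{M}, at time $t$ we have
\begin{align*}
\dot V&\le\langle\zeta,C\dot x\rangle+L_{K1}+L_{K2}\|\dot x\|\\
&\le L_{K1}+(\|C\|+L_{K2})\|g\|-M(1+\|x\|)\big(\langle CB\zeta,\zeta\rangle-L_{K2}\|B\zeta\|\big)\le0.
\end{align*}
So $V$ is non-increasing on every interval on which it is positive. As $V(0)=0$, we conclude that $V\equiv0$.

It follows that $\zeta(t)\in N_{S_Z(t,x(t))}(z(t))$ for every $t$, once we set $\zeta(t):=0$ on the null set where \eqref{pen} fails. By Lemmas~\ref{split} and~\ref{reg}, the vector
\[
\mu(t):=\nu(t,x(t))+M(1+\|x(t)\|)\zeta(t)
\]
belongs to $N_{S(t,x(t))}(Cx(t)-D\mu(t))$. By Lemma~\ref{restrict}, it is the projection onto $R$ of a vector $-\lambda(t)\in N_{K(t,x(t))}(Cx(t)+D\lambda(t))$. Finally, $B\lambda=-B\mu$ by \eqref{perp}, so \eqref{pen} reads $\dot x=f(t,x)+B\lambda$. \qed
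\end{proof}

The next corollary contains the theorem in the form established in \cite{le}. We assume $C\ne0$, so that $c_2$ is defined.

\begin{corollary}\label{cor}
Under Assumptions 1--5 with $P=I$, the conclusion of Theorem~\ref{main} holds if $L_{K2}<\sqrt{c_2}$, and in particular if $L_{K2}<c_2/\|C\|$. For general $P$, it holds if either bound is satisfied by the system written in the variable $\tilde x=P^{1/2}x$.
\end{corollary}
\begin{proof}
If $P=I$, the quotient in \eqref{Lstar} equals $\|C^T\zeta\|$. As $\zeta$ is a unit vector of $\rge(C)$, we have $\|C^T\zeta\|\ge\sqrt{c_2}\ge c_2/\|C\|$. For general $P$, the change of variables replaces $B$ and $C$ by $P^{1/2}B$ and $CP^{-1/2}$. The new system satisfies Assumptions 1--5 with the identity in place of $P$, and its admissible states and Lipschitz solutions correspond to those of $(\mathcal S)$. \qed
\end{proof}

\begin{remark}
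(i) If $P=I$, the endpoint $L_{K2}=c_2/\|C\|$ is also covered, unless all the non-zero singular values of $C$ are equal.

(ii) As in \cite{le}, the notion of solution imposes no regularity on $\lambda$. Since $B$ is injective on $Z$, \eqref{pen} shows that $\zeta$ is measurable. Hence $B\lambda$ and $y$ are bounded and measurable, and so is $\lambda$ when $C$ is onto.
\end{remark}

\section{Sharpness of the bound}\label{s4}

For the state-dependent sweeping process ($B=C=I$, $D=0$) we have $L^*=1$, and it is known that solutions need not exist when $L_{K2}\ge1$ (see \cite{km2} and \cite[Remark~3]{le}). A moving half-space shows that $L^*$ is the threshold for all admissible matrices.

\begin{theorem}[Sharpness]\label{sharp}
Let $B,C,D$ satisfy Assumption 2, with $Z\ne\{0\}$, and let $L_{K2}\ge L^*$. There is a moving set $K$ satisfying Assumptions 1, 3 and 4 with this constant, such that $0\in\mathcal A$ and problem $(\mathcal S)$ with $f=0$ and $x_0=0$ has no solution for any $T>0$.
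\end{theorem}
\begin{proof}
Let $\zeta$ attain the minimum in \eqref{Lstar}, put $b:=L^*B\zeta/\|B\zeta\|$, and define
\[
K(t,x):=\{y\in\R^m:\langle\zeta,y\rangle\le\langle b,x\rangle-t\}.
\]
Since $\zeta$ is a unit vector of $R$ and $\|b\|=L^*$, Assumption~1 holds with $L_{K1}=1$. All normal vectors are multiples of $\zeta$, and $\langle D\zeta,\zeta\rangle=0$. Hence $(N_{K(t,x)}^{-1}+D)^{-1}u$ is non-empty exactly when $u\in K(t,x)$, and it then contains $0$. This gives Assumptions~3 and~4, and $0\in\mathcal A$.

Along a solution, $\dot x$ is a multiple of $B\zeta$, which is orthogonal to $C^T\zeta-b$. So $\langle C^T\zeta-b,x(t)\rangle=0$ for all $t$. But the feedback relation requires $Cx(t)\in K(t,x(t))$, that is, $\langle C^T\zeta-b,x(t)\rangle\le-t$. This is impossible for $t>0$. \qed
\end{proof}

The following two systems satisfy all the hypotheses printed in \cite[Theorem~1]{le} and have no solution. In both, $f=0$, $D=0$ and $x_0=0$.

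\begin{example}\label{ex1}
Let $n=m=1$, $B=C=P=1$ and $K(t,x)=(-\infty,x-t]$. Then $L_{K2}=1=c_2/\|C\|$, and the constraint $x\le x-t$ fails for $t>0$.
\end{example}

\begin{example}\label{ex2}
Let $n=m=2$ and
\[
C=I,\qquad B=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad P=B^{-1},\qquad K(t,x)=\{y:y_1\le\tfrac12x_2-t\}.
\]
Then $L_{K2}=\frac12<1=c_2/\|C\|$. Every velocity is a multiple of $(1,2)^T$, so $x_1-\frac12x_2$ remains zero, whereas the constraint requires it to be at most $-t$. Thus even the strict bound is insufficient if it is imposed before normalizing $P$.
\end{example}

\section{Conclusions}\label{s5}

Under Assumptions 1--5, the feedback of $(\mathcal S)$ splits into a continuous part and a normal cone without feedthrough. An exact penalty then gives a Lipschitz solution from every admissible state when $L_{K2}<L^*$, and this bound cannot be improved. The splitting also shows how restrictive Assumption~3 is. Our argument concerns existence only: it does not address the implicit scheme of \cite{le}, or the results on uniqueness and attractivity given there.

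\end{document}
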